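# Non-asymptotic confidence ellipsoids beyond least squares for Gaussian time series with a pole–zero margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weyer and Campi (2002) gave finite sample confidence ellipsoids for the best low-order predictor of a system of order $n_0$ whose poles and noise zeros lie in a disc of known radius $\eta<1$. We study how far their result can be improved for stationary Gaussian time series without input. Size is measured by worst-case relative excess prediction error at confidence $1-\delta$. For the first-order predictor and large $n_0$, every region containing the least-squares estimate has size at least of order $\min\{1,\sqrt{n_0}\log(1/\delta)/((1-\eta)N)\}$. We construct an ellipsoid with a different centre whose size is at most of order $\log(n_0N)\log(1/\delta)/((1-\eta)N)$ for any model order $n$. It requires $N$ to exceed a fixed polynomial in $\log n_0$, $1/(1-\eta)$, $\log(1/\delta)$ and $n$. In this range, for $n=1$ and large $n_0$, the optimal size over all methods is given up to constants by the same expression with $\min\{\sqrt{n_0},\log(n_0N)\}$ in place of $\log(n_0N)$. With an unknown plant of order $n_0$, no polylogarithmic sample size is possible.

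*Keywords:* System identification; Undermodelling; Confidence ellipsoids; Minimax lower bounds

## 1. Introduction

This paper concerns the number of data points needed to locate the best predictor in a model class that need not contain the true system. Weyer and Campi (2002) gave a finite sample answer, using an ellipsoid centred at the least-squares estimate. They assume a bound $n_0$ on the system order and a radius $\eta<1$ that encloses the poles and the zeros of the noise filter. The sample size at which their bound becomes informative grows exponentially with $n_0$, and they ask for tighter bounds.

For time series without input, we show that the answer depends sharply on whether least squares is kept. Fix $\eta$, the confidence level and a small target accuracy. Least squares then needs of the order of $\sqrt{n_0}$ data points for a first-order model. Another estimate of the same parameter needs only a power of $\log n_0$. Beyond a polylogarithmic sample size, we determine the optimal accuracy for the first-order model up to absolute constants.

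Later work has sharpened the theory in other respects. When the system is in the model class, there are exact confidence regions (Csáji, Campi, & Weyer, 2015; Carè, Weyer, Csáji, & Campi, 2024) and bounds that do not involve mixing (Simchowitz, Mania, Tu, Jordan, & Recht, 2018). Under undermodelling, Ziemann, Tu, Pappas, and Matni (2023) recover the asymptotic error of least squares once the record exceeds the mixing time. Nagaraj, Wu, Bresler, Jain, and Netrapalli (2020) show that a factor of the mixing time is unavoidable over general Markov data. The spectral bounds of Lamperski (2023) also need a record longer than the correlation time. In the present class the correlation time can be $\sqrt{n_0}/(1-\eta)$, and our estimate works on far shorter records.

The asymptotic inefficiency of sample covariances is known (Porat, 1987), as is the benefit of estimating a rich model and then reducing it (Tjärnström & Ljung, 2002). A factor $\log N$ appears in the minimax rate of Goldenshluger and Zeevi (2001) for analytic spectra of fixed dynamic range. Here the dynamic range can be exponential in $n_0$, and peaks can be much narrower than the width $1/N$ considered by Dahlhaus (1988). The main new tools are two inequalities for weighted trigonometric polynomials that remain valid in this situation (Lemmas A.2 and A.4).

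Section 2 describes the setting. Section 3 gives a spectral estimate (Theorem 1), the resulting ellipsoid (Theorem 2) and the lower bounds (Theorem 3 and Proposition 4). The longer proofs are in the appendices.

## 2. Identification setting

### 2.1. The data generation mechanism

We observe $y(0),\dots,y(N)$ from the stationary process

$$y(t)=H_0(q^{-1})e(t). \tag{1}$$

The $e(t)$ are independent $\mathcal N(0,\sigma^2)$ variables. The filter $H_0$ is a ratio of real polynomials in $q^{-1}$ with constant term one and degree at most $n_0$. Its poles and zeros have modulus at most $\eta$, where $1/2\le\eta<1$. Both $n_0$ and $\eta$ are known. For the noise level we assume only $|\log\sigma|\le n_0$; all lower bounds use $\sigma=1$.

We write $\int$ for $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. The spectrum is $\Phi(\omega)=\sigma^2|H_0(e^{-i\omega})|^2$, and the covariances are $r(k)=\int\cos(k\omega)\Phi$.

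### 2.2. Model class

The predictors are $\hat y(t,\theta)=-a_1y(t-1)-\dots-a_ny(t-n)$, with $\theta=[a_1,\dots,a_n]^\top$ and $n\ge1$. Let

$$A_\theta(\omega)=1+\sum_{k=1}^na_ke^{-ik\omega},\qquad R=[r(k-l)]_{k,l=1}^n.$$

### 2.3. The identification criterion

The mean square prediction error is $V(\theta)=\int|A_\theta|^2\Phi$, and $\theta^*$ is its minimiser. We measure distance from $\theta^*$ by

$$\mathcal L(\theta)=\frac{(\theta-\theta^*)^\top R(\theta-\theta^*)}{V(\theta^*)}=\frac{V(\theta)}{V(\theta^*)}-1.$$

Fix $0<\delta\le1/8$. For an estimate $\hat\theta$, let $\rho(\hat\theta)$ be the infimum of those $x$ for which $\Pr\{\mathcal L(\hat\theta)>x\}\le\delta$ for every system (1). Let $\rho^*$ be the infimum of $\rho(\hat\theta)$ over all estimates. For $n=1$, the least-squares estimate is

$$\hat\theta_N=-\frac{\sum_{t=1}^Ny(t)y(t-1)}{\sum_{t=1}^Ny(t-1)^2}.$$

A confidence region has *size at most $x$* if, for every system, with probability at least $1-\delta$ it contains $\theta^*$ and lies in $\{\mathcal L\le x\}$. Any point of such a region is an estimate with $\rho\le x$. Hence $x\ge\rho^*$, and $x\ge\rho(\hat\theta_N)$ if the region always contains $\hat\theta_N$.

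## 3. The main results

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Put

$$\Lambda=\log(n_0N),\qquad K=\left\lceil\frac{2\Lambda}{1-\eta}\right\rceil,\qquad T=\log\frac1\delta.$$

Our sample size condition is

$$N\ge C_*\left[(K+T)^{10}+nK^2\right], \tag{2}$$

where $C_*$ is a sufficiently large absolute constant, chosen after all the others. For fixed $\eta,\delta,n$, condition (2) is met with $N$ of order $(\log n_0)^{10}$.

**Theorem 1.** *Assume (1) and (2). There is a positive even estimate $\tilde\Phi$, computed from the data and $n_0,\eta,\delta$, with the following property. For each fixed polynomial $A$ in $e^{-i\omega}$ of degree at most $n$, with probability at least $1-\delta$,*

$$\int|A|^2\frac{(\tilde\Phi-\Phi)^2}{\tilde\Phi+\Phi}\le C\frac{KT}{N}\int|A|^2\Phi, \tag{3}$$

*and, for all polynomials $B$ in $e^{-i\omega}$ of degree at most $n$,*

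$$\frac13\int|B|^2\Phi\le\int|B|^2\tilde\Phi\le3\int|B|^2\Phi. \tag{4}$$

**Proof.** See Appendix A.

Let $\tilde r(k)=\int\cos(k\omega)\tilde\Phi$. Taking $A=1$ and using the Cauchy–Schwarz inequality gives, with probability at least $1-\delta$,

$$\sup_{k\ge0}|\tilde r(k)-r(k)|\le Cr(0)\sqrt{KT/N}.$$

This covers every lag, including lags longer than the record.

Informally, a short record from a very narrow peak looks like one sinusoid of random amplitude, and sample covariances see only that amplitude. Filters that cancel the sinusoid expose many weaker components. Since $\log\Phi$ has essentially $K$ parameters, the variances of these components also reveal the height of the peak. A related effect occurs in fixed-domain estimation of smooth random fields (Xu & Stein, 2017).

Now let $\tilde\theta$ minimise $\tilde V(\theta)=\int|A_\theta|^2\tilde\Phi$, and let $\tilde R=[\tilde r(k-l)]_{k,l=1}^n$.

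**Theorem 2.** *Assume (1) and (2). For a suitable absolute constant $C_E$, the ellipsoid*

$$\left\{\theta:(\theta-\tilde\theta)^\top\tilde R(\theta-\tilde\theta)\le C_E\tilde V(\tilde\theta)\frac{KT}{N}\right\}$$

*contains $\theta^*$ with probability at least $1-\delta$. Its size is at most*

$$C\,\frac{\log(n_0N)\log(1/\delta)}{(1-\eta)N}.$$

The model order enters only through condition (2).

**Proof.** Work on the event of Theorem 1 with $A=A_{\theta^*}$, and put $\Delta=A_{\tilde\theta}-A$. The two normal equations give

$$\operatorname{Re}\int\bar\Delta A_{\tilde\theta}\tilde\Phi=\operatorname{Re}\int\bar\Delta A\Phi=0.$$

By Cauchy–Schwarz and (3),

$$\int|\Delta|^2\tilde\Phi=\operatorname{Re}\int\bar\Delta A(\Phi-\tilde\Phi)\le\left(\int|\Delta|^2(\tilde\Phi+\Phi)\right)^{1/2}\left(C\frac{KT}{N}V(\theta^*)\right)^{1/2}.$$

By (4), the integral on the right is at most $4\int|\Delta|^2\tilde\Phi$. Therefore

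$$(\tilde\theta-\theta^*)^\top\tilde R(\tilde\theta-\theta^*)=\int|\Delta|^2\tilde\Phi\le CV(\theta^*)KT/N.$$

Coverage follows from $V(\theta^*)\le V(\tilde\theta)\le3\tilde V(\tilde\theta)$. The size bound follows from the triangle inequality, $R\le3\tilde R$ and $\tilde V(\tilde\theta)\le\tilde V(\theta^*)\le3V(\theta^*)$. □

The next theorem gives the limits for least squares and for arbitrary estimates.

**Theorem 3.** *Assume (1), with $n=1$ and $n_0\ge C_*$.*

*(a) For every $N\ge1$,*

$$\rho(\hat\theta_N)\ge c\min\left\{1,\frac{\sqrt{n_0}\log(1/\delta)}{(1-\eta)N}\right\}.$$

*If $N\ge C\sqrt{n_0}\log(1/\delta)/(1-\eta)$, the reverse inequality holds with $C$ in place of $c$.*

*(b) Under (2),*

$$c\le\frac{(1-\eta)N\,\rho^*}{\min\{\sqrt{n_0},\log(n_0N)\}\,\log(1/\delta)}\le C.$$

**Proof.** Part (a) is proved in Appendix B, and the lower bound in (b) in Appendix C.1. If $\Lambda\le\sqrt{n_0}$, the upper bound in (b) follows from Theorem 2. Otherwise $\sqrt{n_0}T/(1-\eta)\le KT\le N/C_*$, and it follows from (a). □

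Where both sample size conditions hold, least squares loses a factor of order $\max\{1,\sqrt{n_0}/\log(n_0N)\}$. It becomes rate optimal only when $N$ is exponential in $\sqrt{n_0}$.

Finally, a polylogarithmic sample size is impossible over the full input–output class of Weyer and Campi (2002).

**Proposition 4.** *Let $y=G_0u+e$, where $u$ and $e$ are independent standard Gaussian white noises. Suppose $u(t),y(t)$ are observed for $0\le t\le N$, and consider the predictor $-a_1y(t-1)+b_1u(t-1)$. Let $n_0\ge C_*$ and $1\le N\le c\,n_0^{1/3}(1-\eta)^{-2/3}$. For every estimate $\hat a_1$ there is a plant*

$$G_0=b_{01}q^{-1}(1-\eta q^{-1})^{-n_0},\qquad0<b_{01}\le1,$$

*for which $\Pr\{|\hat a_1-a_1^*|\ge1/8\}\ge1/4$.*

**Proof.** See Appendix C.2.

## 4. Concluding remarks

For first-order models of Gaussian time series, the exponential dependence on $n_0$ in Weyer and Campi (2002) can be reduced to $\sqrt{n_0}$, and no further, if the region must contain the least-squares estimate. Moving the centre reduces it to a logarithm under (2).

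The construction establishes what is statistically possible and is not a practical algorithm. It searches a large grid, has very large constants, and relies on weak signal components that measurement noise would hide. We have not determined the optimal size below (2), and do not claim that the exponent 10 is necessary. The matching lower bound is proved for $n=1$ only. A low-order plant with high-order noise is covered by neither Theorem 2 nor Proposition 4.

## Appendix A. Proof of Theorem 1

Section A.1 reduces the problem to a finite family of spectra. Section A.2 relates covariance matrices to log-spectra, which yields a preliminary estimate in Section A.3. Section A.4 constructs an accurate estimate near each reference spectrum. Section A.5 combines these estimates without splitting the record, whose parts may be strongly dependent.

### A.1. Notation and discretisation

Put $Q=K+T$, so that $\Lambda\le K\le Q$ and $N\ge C_*Q^{10}$. Let $\mathcal T_m$ be the real trigonometric polynomials of degree at most $m$, and write $\|a\|_g^2=\int a^2g$.

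Let $M=\lfloor N/2\rfloor$. For $a=\sum_{|t|\le M}a_t(\cos t\omega+\sin t\omega)\in\mathcal T_M$, define

$$X(a)=\sum_{|t|\le M}a_ty(M+t).$$

Since $\Phi$ is even, $EX(a)X(b)=\int ab\,\Phi$. Our estimate uses only $X$.

We use a grid in the exponential model of Bloomfield (1973):

$$\mathcal G=\left\{\exp\Big(\sum_{k=0}^K\gamma_k\cos k\omega\Big):\gamma_k\in N^{-3}\mathbb Z,\ |\gamma_k|\le5n_0\right\}.$$

By (2),

$$\log|\mathcal G|\le CQ^2,\qquad|\log g|\le e^\Lambda,\qquad|(\log g)'|\le e^\Lambda\quad(g\in\mathcal G). \tag{A.1}$$

Expanding the logarithm of each factor of $H_0$ gives

$$\log\Phi=\sum_{k\ge0}\gamma_k\cos k\omega,\qquad|\gamma_0|\le2n_0,\qquad|\gamma_k|\le4n_0\eta^k/k\quad(k\ge1). \tag{A.2}$$

The terms with $k>K$ contribute at most $4n_0\eta^K/(K(1-\eta))\le N^{-2}$. Drop them, add $1/N$ to $\gamma_0$, and round to the grid. This produces $f\in\mathcal G$ with

$$\Phi\le f\le e^{2/N}\Phi. \tag{A.3}$$

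The covariance matrices are ordered in the same way. The Gaussian density of the data under $\Phi$ is therefore at most $e^{(N+1)/N}\le3$ times the density under $f$. It suffices to show that (3) and (4) fail with probability at most $\delta/3$ when the data have spectrum $f$. In the rest of this appendix, probabilities and expectations refer to $f$.

### A.2. Weighted polynomial inequalities

**Lemma A.1.** *Let $w>0$ be periodic with $|(\log w)'|\le e^\Lambda$. For $u\in\mathcal T_N$ and $b\in\mathcal T_m$, $m\le N$,*

$$\max u^2w\le e^{4\Lambda}\|u\|_w^2, \tag{A.4}$$

$$\|ub\|_w\ge\tfrac12e^{-12\Lambda m}\|b\|_\infty\|u\|_w. \tag{A.5}$$

**Proof.** By translation it is enough to prove (A.4) at $\omega=0$. With $t=\tan(\omega/2)$, write $u=P(t)/(1+t^2)^N$, where $\deg P\le2N$. Expansion in Legendre polynomials bounds $P(0)^2$ by $(2N+1)^2$ times the mean of $P^2$ on $|t|\le e^{-\Lambda}$. On this interval, $w$ and $(1+t^2)^{2N+1}$ vary by bounded factors. Thus $u(0)^2w(0)\le CN^2e^\Lambda\|u\|_w^2$, which gives (A.4).

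Next factor $|b|=b_0\prod_j|e^{i\omega}-z_j|$, with at most $2m$ factors. Each factor satisfies

$$(1+|z_j|)\left|\sin\frac{\omega-\arg z_j}{2}\right|\le|e^{i\omega}-z_j|\le1+|z_j|.$$

Hence $|b|\ge\varepsilon^{2m}\|b\|_\infty$ outside a set of normalised measure at most $2m\varepsilon$. Take $\varepsilon=e^{-6\Lambda}$. By (A.4), that set carries at most a fraction $2Ne^{-2\Lambda}\le3/4$ of $\|u\|_w^2$. This proves (A.5). □

The next lemma says that two covariance forms which nearly agree outside a few directions must nearly agree in every direction on a shorter record.

**Lemma A.2.** *There is an absolute constant $C_1$ with the following property. Let $f,g\in\mathcal G$, $p=\log(f/g)$ and $\|\cdot\|=\|\cdot\|_{f+g}$. Let $1/N\le\tau\le1/32$, and let the nonnegative integers $m,D,D'$ satisfy*

$$D+C_1K\Lambda^2(m+1)\le D'\le N.$$

*Suppose that a subspace $W\subset\mathcal T_{D'}$ of codimension at most $m$ satisfies*

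$$\left|\int vv'(f-g)\right|\le\tau\|v\|\|v'\|\qquad(v\in W,\ v'\in\mathcal T_{D'}). \tag{A.6}$$

*Then $\|pa\|\le150\tau\|a\|$ for all $a\in\mathcal T_D$.*

**Proof.** Let $\|a\|=1$ and $s=\|pa\|$. We may assume $s\ge\tau$. Put

$$J=\lceil4\Lambda\rceil,\qquad j_0=\lceil18\Lambda mJ\rceil+1.$$

For $b\in\mathcal T_{mJ}$, let $v_j=p^jab$. Since $p\in\mathcal T_K$, a suitable $C_1$ ensures that $v_j\in\mathcal T_{D'}$ for $j\le j_0+J$. The requirements $v_j\in W$ for $j_0\le j<j_0+J$ impose at most $mJ$ linear conditions on $b$. As $\dim\mathcal T_{mJ}=2mJ+1$, they can be met with $\|b\|_\infty=1$.

By Cauchy–Schwarz, the ratios $s_j=\|v_{j+1}\|/\|v_j\|$ are nondecreasing. Using $\|v_0\|\le1$, then (A.5), then Jensen's inequality, we obtain

$$s_{j_0}^{\,j_0}\ge\|v_{j_0}\|\ge\tfrac12e^{-12\Lambda mJ}\|p^{j_0}a\|\ge(s/2)^{j_0}.$$

Thus $s_{j_0}\ge s/2\ge e^{-\Lambda}/2$. On the other hand, $s_j\le\|p\|_\infty\le2e^\Lambda$ for all $j$. Since $2^J>4e^{2\Lambda}$, some $j\in[j_0,j_0+J)$ has $s_{j+1}\le2s_j$.

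Let $E_j$ denote expectation under the probability density proportional to $v_j^2(f+g)$. Then

$$E_jp^2=s_j^2,\qquad E_jp^4=s_j^2s_{j+1}^2\le4s_j^4.$$

By the Paley–Zygmund inequality, $|p|\ge s_j/2$ with probability at least $9/64>1/8$. Now $(f-g)/(f+g)=\tanh(p/2)$, so (A.6) applied to $v_j,v_{j+1}$ gives

$$\frac{s_j}{16}\tanh\frac{s_j}4\le E_j\left[p\tanh\frac p2\right]\le\tau s_j.$$

As $16\tau\le1/2$, this implies $s_j\le75\tau$. Finally, $s\le2s_{j_0}\le2s_j$. □

### A.3. A preliminary estimate

Define a distance on $\mathcal G$ by

$$d(f,g)=\max_{0\ne a\in\mathcal T_{\lfloor N/4\rfloor}}\left|\log\frac{\|a\|_f^2}{\|a\|_g^2}\right|.$$

Let $\hat g$ maximise the exact likelihood of $X$ over $\mathcal G$.

**Lemma A.3.** *For an absolute constant $C_2$ and $\tau_1=C_2Q^{5/2}N^{-1/2}$, the event $\mathcal E=\{d(f,\hat g)\le\tau_1\}$ has probability at least $1-\delta/6$.*

**Proof.** For $g\in\mathcal G$, let $\alpha_i$ be the eigenvalues of the form $\int v^2(f-g)$ relative to $\|v\|_{f+g}^2$ on $\mathcal T_M$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that $g$ has at least the likelihood of $f$ is then at most

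$$\prod_i(1-\alpha_i^2)^{1/4}\le\exp\Big(-\tfrac14\sum_i\alpha_i^2\Big).$$

By a union bound, with probability at least $1-\delta/6$ the eigenvalues for $g=\hat g$ satisfy

$$\sum_i\alpha_i^2\le4\log(6|\mathcal G|/\delta)\le CQ^2.$$

Take $m=\lfloor N/(10C_1Q^3)\rfloor$ and $\tau^2=CQ^2/m$. At most $m$ eigenvalues exceed $\tau$ in modulus, and the remaining eigenvectors span a space satisfying (A.6). Apply Lemma A.2 with $D=\lfloor N/4\rfloor$ and $D'=M$. Since $|\tanh(p/2)|\le|p|/2$, it gives

$$\left|\int a^2(f-\hat g)\right|\le75\tau\int a^2(f+\hat g)\qquad(a\in\mathcal T_D).$$

By (2), $\tau$ is small. Hence $d(f,\hat g)\le200\tau\le\tau_1$. □

### A.4. Estimation near a reference spectrum

Put $L=\lfloor N/8\rfloor$ and $\lambda=\lfloor L/(90K)\rfloor$. By (2),

$$\lambda\ge cN/K,\qquad\lambda\ge48(n\Lambda+T). \tag{A.7}$$

For $g\in\mathcal G$ and $i=1,2$, let $S_g(i)=\{x:g(x)\ge e^{-i\lambda}\int g\}$. We show that each frequency in $S_g(2)$ is seen by $\lambda$ orthogonal filters, however narrow the peak on which it lies.

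**Lemma A.4.** *For $g\in\mathcal G$, $x\in S_g(2)$ and $h\in\mathcal T_{9K}$, there is a $\lambda$-dimensional space $U\subset\mathcal T_L$ such that*

$$\|hv\|_g\ge\tfrac16|h(x)|\,\|v\|_g\qquad(v\in U).$$

**Proof.** We may assume $h(x)=1$. Rescale $g$ so that $\max g=1$, and write $g=e^{-F}$ with $0\le F\in\mathcal T_K$. By (A.4) with $u=1$, we have $\int g\ge e^{-4\Lambda}$. Hence $F(x)\le3\lambda$.

The three functions

$$(F-F(x))/\lambda,\qquad h-1,\qquad\sin(\omega-x)$$

vanish at $x$. Increase $\omega$ from $x$ until one of them first reaches modulus $1/2$. Call that function $u$, with its sign chosen so that it reaches $+1/2$. On the arc traversed, $F\le7\lambda/2$ and $h\ge1/2$, and $u$ takes every value in $[0,1/2]$.

Let $j=9\lambda$ and

$$U=\{h^jb(u):b\text{ a real polynomial of degree less than }\lambda\}.$$

This space has dimension $\lambda$ and lies in $\mathcal T_{90K\lambda}\subset\mathcal T_L$. Take $v=h^jb(u)$ with $\max_{[0,1/2]}|b|=1$. Applying (A.4) at a point of the arc where $|b(u)|=1$ gives

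$$\|v\|_g^2\ge e^{-4\Lambda}4^{-j}e^{-7\lambda/2}\ge4^{-j}e^{-4\lambda}.$$

On the set $Z=\{|h|\le1/4\}$, each possible choice of $u$ satisfies $|u|\le3+F/\lambda$. Chebyshev's bound on the growth of a polynomial outside an interval gives, on $Z$,

$$|b(u)|\le(8|u|+2)^\lambda\le(26+8F/\lambda)^\lambda\le26^\lambda e^{F/2}.$$

Thus $v^2g\le16^{-j}e^{7\lambda}$ on $Z$. The fraction of $\|v\|_g^2$ carried by $Z$ is therefore at most $4^{-9\lambda}e^{11\lambda}\le1/2$. It follows that $\|hv\|_g^2\ge\|v\|_g^2/32$. □

**Lemma A.5.** *For $g\in\mathcal G$ and $x\in S_g(2)$, there are systems $\{\varphi_i\}\subset\mathcal T_L$ and $\{\chi_i\}\subset\mathcal T_{L+9K}$, each orthonormal for $\|\cdot\|_g$, and weights $0\le w_i\le6/\lambda$ with $\sum_iw_i\le6$, such that*

$$h(x)=\sum_iw_i\int h\varphi_i\chi_i\,g\qquad(h\in\mathcal T_{9K}). \tag{A.8}$$

**Proof.** Equip $\mathcal T_L$ and $\mathcal T_{L+9K}$ with $\|\cdot\|_g$. On operators between them, use the norm given by the sum of the $\lambda$ largest singular values. By Lemma A.4, the operator $M_h$ of multiplication by $h$ has norm at least $\lambda|h(x)|/6$. The linear functional $M_h\mapsto h(x)$ thus has norm at most $6/\lambda$.

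Extend it to all operators by the Hahn–Banach theorem. Represent the extension, in the trace inner product, by an operator with singular value decomposition $\sum_iw_i\chi_i\otimes\varphi_i$. This gives (A.8). Evaluating the functional at $\chi_i\otimes\varphi_i$ gives $w_i\le6/\lambda$. Evaluating it at $\sum_i\chi_i\otimes\varphi_i$, which has norm at most $\lambda$, gives $\sum_iw_i\le6$. □

The operators with these properties form a compact convex set whose graph in $x$ is closed. We select the one of least Frobenius norm, which is a measurable choice. Define

$$Y_g(x)=g(x)\sum_iw_iX(\varphi_i)X(\chi_i)\qquad(x\in S_g(2)),$$

and $Y_g(x)=0$ otherwise. This is a multitaper estimate in the spirit of Thomson (1982), with tapers adapted to $g$.

**Lemma A.6.** *Let $g\in\mathcal G$ satisfy $d(f,g)\le\tau_2:=N^{-1/20}$. Then $1/2\le f/g\le2$ on $S_f(2)\cup S_g(2)$. Moreover, for $x\in S_f(1)$ and $2\le\nu\le\lambda$,*

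$$\left(E\left|\frac{Y_g(x)}{f(x)}-1\right|^\nu\right)^{1/\nu}\le C\sqrt{\nu/\lambda}.$$

**Proof.** Put $p=\log(f/g)$ and $\|\cdot\|=\|\cdot\|_{f+g}$. On $\mathcal T_{\lfloor N/4\rfloor}$, the norms $\|\cdot\|_f,\|\cdot\|_g,\|\cdot\|$ agree within a factor 2, and (A.6) holds with $m=0$ and $\tau=\tau_2$. Lemma A.2 gives $\|pa\|\le150\tau_2\|a\|$ on $\mathcal T_{L+9K}$. Iterating, for $\varphi\in\mathcal T_L$ with $\|\varphi\|_g=1$,

$$\|p\varphi\|\le C\tau_2,\qquad\|p^{10}\varphi\|\le C\tau_2^{10}=CN^{-1/2}. \tag{A.9}$$

Taking $h=p$ in (A.8) shows that $|p|\le C\tau_2\le\log2$ on $S_g(2)$. By symmetry the same holds on $S_f(2)$. This proves the first assertion, and also shows that $S_f(1)\subset S_g(2)$.

Let $x\in S_f(1)$. Write $e^p=h+h_1$, where $h=\sum_{j=0}^9p^j/j!\in\mathcal T_{9K}$ and $|h_1|\le|p|^{10}(1+e^p)$. We have

$$\frac{EY_g(x)}{g(x)}=\sum_iw_i\int e^p\varphi_i\chi_i\,g.$$

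By (A.8) and (A.9),

$$\left|\frac{EY_g(x)}{g(x)}-e^{p(x)}\right|\le|h_1(x)|+\sum_iw_i\|p^{10}\varphi_i\|\|\chi_i\|\le CN^{-1/2}.$$

In a $g$-orthonormal basis of $\mathcal T_{L+9K}$, the covariance of $X$ is at most $2I$. The quadratic form $Y_g(x)/g(x)$ has operator norm at most $6/\lambda$ and squared Frobenius norm at most $\sum_iw_i^2\le36/\lambda$. By (D.2), its centred $L^\nu$ norm is at most $C\sqrt{\nu/\lambda}$. Adding the bias and multiplying by $g(x)/f(x)\le2$ finishes the proof. □

### A.5. Combining the estimates

We cannot simply use $Y_{\hat g}$, because $\hat g$ depends on the same data. Le Cam's remedy for one-step estimates is to discretise the preliminary estimate (van der Vaart, 1998, Section 5.7). Our dimension grows, so we also smooth the choice with the exponential weights of McSherry and Talwar (2007).

For $g'\in\mathcal G$, define a probability distribution on $\mathcal G$ by

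$$\pi_{g'}(g)\propto\exp(-d(g,g')/\tau_1).$$

For $x\in[0,\pi]$, take the smallest median of $g\mapsto Y_g(x)$ under $\pi_{\hat g}$. Let $\tilde\Phi(x)=\tilde\Phi(-x)$ be the point of $[\hat g(x)/2,\,2\hat g(x)]$ nearest to this median.

On $\mathcal E$, property (4) follows from the clipping, (A.3) and $d(f,\hat g)\le\tau_1$, applied to $\operatorname{Re}B$ and $\operatorname{Im}B$. It remains to prove (3). We treat $S_f(1)$ and its complement separately.

*On $S_f(1)$.* Let $\mathcal B=\{g:d(f,g)\le\tau_2\}$. By (2) and (A.1),

$$\tau_2/\tau_1\ge C_*^{9/20}Q^2/C_2\ge\log|\mathcal G|+3.$$

The normalising sum of $\pi_{\hat g}$ is at least 1. On $\mathcal E$, the triangle inequality therefore gives

$$\pi_{\hat g}\le e^2\pi_f,\qquad\pi_{\hat g}(\mathcal B^c)\le|\mathcal G|e^{1-\tau_2/\tau_1}<1/4.$$

By Lemma A.6, on $\mathcal E$ the value $f(x)$ lies in the clipping interval, so clipping does not increase the error. At least half the $\pi_{\hat g}$-mass has error no smaller than that of the median. Hence at least a quarter has this property and lies in $\mathcal B$. Consequently,

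$$1_{\mathcal E}\left|\frac{\tilde\Phi(x)}{f(x)}-1\right|^\nu\le4e^2\sum_{g\in\mathcal B}\pi_f(g)\left|\frac{Y_g(x)}{f(x)}-1\right|^\nu.$$

The weights on the right are deterministic. Lemma A.6 and (A.3) now give

$$\left(E\,1_{\mathcal E}\left|\tilde\Phi(x)/\Phi(x)-1\right|^\nu\right)^{2/\nu}\le C\nu/\lambda,$$

and by evenness this holds throughout $S_f(1)$.

Take $\nu=2\log(6/\delta)\le4T$. Apply Minkowski's integral inequality in $L^{\nu/2}$, followed by Markov's inequality. Except with probability $e^{-\nu/2}=\delta/6$,

$$1_{\mathcal E}\int_{S_f(1)}|A|^2\frac{(\tilde\Phi-\Phi)^2}{\Phi}\le C\frac T\lambda\int|A|^2\Phi. \tag{A.10}$$

*Outside $S_f(1)$.* Here $\Phi\le f<e^{-\lambda}\int f$. On $\mathcal E$, we have $\hat g(x)\le2f(x)$ if $x\in S_{\hat g}(2)$, and $\hat g(x)<e^{-2\lambda}\int\hat g$ otherwise. In both cases,

$$\tilde\Phi+\Phi\le5e^{-\lambda}\int f.$$

Applying (A.5) with $u=1$ to $\operatorname{Re}A$ and $\operatorname{Im}A$ gives

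$$\max|A|^2\int f\le4e^{24\Lambda n}\int|A|^2f.$$

By (A.7), this part of the integral in (3) is at most $Ce^{-\lambda/2}\int|A|^2\Phi$.

Together with (A.10) and $\lambda\ge cN/K$, this proves (3). The total failure probability under $f$ is at most $\delta/3$, as required. □

## Appendix B. Bounds for least squares

Put $\kappa=\sqrt{n_0}/(1-\eta)$.

### B.1. The upper bound

By (A.2), $|(\log\Phi)''|\le4\kappa^2$. Hence

$$\Phi(x+s)\Phi(x-s)\ge\Phi(x)^2e^{-4\kappa^2s^2}.$$

Let $a(\omega)=\alpha_0+\alpha_1e^{-i\omega}$ and $w=|a|^2\Phi$. Put

$$\psi(s)=a(x+s)a(x-s)=a(x)^2-2\alpha_0\alpha_1e^{-ix}(1-\cos s).$$

For $0<s\le1$, the ratio $\beta=(1-\cos2s)/(1-\cos s)$ lies in $[3,4]$, and $(\beta-1)a(x)^2=\beta\psi(s)-\psi(2s)$. Thus $|a(x)|^2\le2|\psi(s)|+2|\psi(2s)|$. By the arithmetic–geometric mean inequality,

$$w(x+s)+w(x-s)\ge2|\psi(s)|\Phi(x)e^{-2\kappa^2s^2}.$$

For $0<s\le1/\kappa$, these bounds give $w(x)\le C\sum_{j=\pm1,\pm2}w(x+js)$. Integrating over $s$ yields $\max w\le C\kappa\int w$.

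Consider a unit-variance process $z(t)=\alpha_0y(t)+\alpha_1y(t-1)$. The covariance matrix of $z(1),\dots,z(N)$ has trace $N$ and, by the bound just proved, norm at most $C\kappa$. If $N\ge C\kappa T$, then (D.1) gives, with probability at least $1-\delta/3$,

$$\left|\frac1N\sum_{t=1}^Nz(t)^2-1\right|\le C\sqrt{\kappa T/N}\le\frac12. \tag{B.1}$$

Let $z_1(t)$ and $z_2(t)$ be $y(t-1)$ and $y(t)+\theta^*y(t-1)$, scaled to unit variance. They are uncorrelated, and

$$\mathcal L(\hat\theta_N)=\Big(\sum z_1z_2\Big/\sum z_1^2\Big)^2.$$

Applying (B.1) to $z_1$ and $(z_1\pm z_2)/\sqrt2$ gives $\rho(\hat\theta_N)\le C\kappa T/N$.

### B.2. The lower bound

**Lemma B.1.** *Let $\ell\ge2$, $b=(1-\eta)/\sqrt\ell$ and $f_\ell=|1-\eta^2e^{-2i\omega}|^{-2\ell}$. Then*

$$\max f_\ell\le\frac Cb\int f_\ell,\qquad\int\sin^2(\omega)f_\ell\le Cb^2\int f_\ell.$$

**Proof.** The function $f_\ell$ is proportional to $(1+\sin^2\omega/\gamma^2)^{-\ell}$, where $\gamma=(1-\eta^2)/(2\eta)$ lies between $1-\eta$ and $3(1-\eta)/2$. This expression is at least $e^{-1}$ for $|\omega|\le b$. By Bernoulli's inequality it is everywhere at most $(1+c\sin^2\omega/b^2)^{-2}$. Its integral is therefore at least $cb$, and its integral against $\sin^2\omega$ is at most $Cb^3$. □

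Take $H_0=(1-\eta^2q^{-2})^{-\ell}$ with $\ell=\lfloor n_0/2\rfloor$, so that $b\le C/\kappa$. By scale invariance we may normalise $r(0)=1$. The even and odd samples are independent, so $\theta^*=0$ and $\mathcal L(\hat\theta_N)=\hat\theta_N^2$.

All covariances are nonnegative, because the impulse response is. Lemma B.1 and $|\sin k\omega|\le k|\sin\omega|$ give $r(2k)\ge1-Ck^2b^2$. With $N_e=\max\{1,Nb\}$ and $Z=\sum_{t=1}^Ny(t)y(t-1)$, the Gaussian fourth moment formula gives

$$EZ^2\ge\sum_{t,t'=1}^Nr(t-t')^2\ge cN^2/N_e.$$

Given the even samples, $Z$ is centred Gaussian. Its conditional variance is a nonnegative Gaussian quadratic form with mean $EZ^2$. By (D.3), this variance exceeds $EZ^2/300$ with probability at least $0.9$. Put $x=\min\{N_e,T\}\ge1$. Using (D.4) with $t=\sqrt x/10$,

$$\Pr\{Z^2\ge cxN^2/N_e\}\ge0.9e^{-x/8}.$$

The covariance matrix of $y(0),\dots,y(N-1)$ has trace $N$ and norm at most $\min\{N,C/b\}\le CN/N_e$. By (D.1) and $x\le N_e$, the denominator of $\hat\theta_N$ is at most $CN$ except with probability $e^{-3x}$. Hence

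$$\Pr\{\hat\theta_N^2\ge cx/N_e\}\ge0.9e^{-x/8}-e^{-3x}>e^{-x}\ge\delta.$$

Since $x/N_e=\min\{1,T/(Nb)\}$, Theorem 3(a) follows. □

## Appendix C. Lower bounds for arbitrary estimates

### C.1. The lower bound in Theorem 3(b)

We start from two equal spectral peaks and raise one of them slightly. Set

$$k=\lceil c_1\min\{\sqrt{n_0},\Lambda\}\rceil,\quad\ell=\lceil C_3k^2\rceil,\quad J=\left\lfloor\frac{n_0}{2k+2}\right\rfloor,\quad\varepsilon^2=\frac{c_2kT}{(1-\eta)N}.$$

Choose $C_3$ large, then $c_1,c_2$ small, and finally $C_*$ large. By (2) and $n_0\ge C_*$, we then have

$$2\ell\le n_0/2,\qquad J\ge\sqrt{n_0},\qquad\varepsilon\le N^{-1/4},\qquad4^k<e^{\Lambda/4}\le J/\varepsilon. \tag{C.1}$$

*The two systems.* Write $z=q^{-1}$, and define

$$\beta=2\eta-1,\qquad\zeta=\frac{z-\beta}{1-\beta z},\qquad P(z)=z\,\frac{1+\zeta}{2}\,\frac1k\sum_{j=0}^{k-1}\zeta^j.$$

Then $P(0)=P(-1)=0$ and $P(1)=1$. On the unit circle, $|P|\le1$ and $|dP/d\omega|\le2k/(1-\eta)$. On $|z|\le1/\eta$, we have $|\zeta|\le\zeta(1/\eta)=1+2\eta\le3$, and so $|P|\le4^k$.

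On the unit circle we also have $|dz|=(1-\beta^2)|1+\beta\zeta|^{-2}|d\zeta|$ and $|1+\beta\zeta|\ge(1+\beta)|1+\zeta|/2$. Changing variables gives

$$\int|P|^2\le\frac{1-\beta}{(1+\beta)k}\le\frac{2(1-\eta)}k. \tag{C.2}$$

Take $\sigma=1$ and

$$H^{(0)}=(1-\eta^2z^2)^{-\ell},\qquad H^{(1)}=H^{(0)}(1+\varepsilon P/J)^J.$$

Both filters equal 1 at $z=0$. The numerator and denominator of $H^{(1)}$ have degrees at most $J(k+1)$ and $2\ell+Jk$, neither exceeding $n_0$. By (C.1), the additional factor has no zero or pole in $|z|\le1/\eta$. Both systems are therefore of the form (1). Their spectra satisfy

$$\Phi_1/\Phi_0=1+2\varepsilon\operatorname{Re}P+O(\varepsilon^2|P|^2), \tag{C.3}$$

with an absolute implied constant.

*Separation.* For $n=1$, $\theta^*=-\int\cos(\omega)\Phi/\int\Phi$. This vanishes for $\Phi_0$. The function $\cos(\omega)\operatorname{Re}P$ equals 1 at $0$ and 0 at $\pi$, and has Lipschitz constant at most $Ck/(1-\eta)$. Half the mass of $\Phi_0$ lies within $\pi/2$ of each of these points. Lemma B.1 thus gives

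$$\frac{\int\cos(\omega)\operatorname{Re}P\,\Phi_0}{\int\Phi_0}\ge\frac12-\frac{Ck}{\sqrt\ell}\ge\frac14.$$

By (C.3), the two values of $\theta^*$ differ by at least $\varepsilon/4$.

*Divergence.* Let $\xi_0,\dots,\xi_N$ consist of $\ell$ copies each of $\eta$ and $-\eta$, followed by zeros. The space $\{a(z)H^{(0)}(z):\deg a\le N\}$ has the orthonormal Takenaka–Malmquist basis

$$B_j=\frac{\sqrt{1-\xi_j^2}}{1-\xi_jz}\prod_{i<j}\frac{z-\xi_i}{1-\xi_iz},\qquad0\le j\le N;$$

see Ninness and Gustafsson (1997). On the unit circle, by (2),

$$\sum_j|B_j|^2\le N+1+\frac{4\ell}{1-\eta}\le2N.$$

The eigenvalues of the data covariance under $\Phi_1$, relative to that under $\Phi_0$, are $1+\mu_j$. Here the $\mu_j$ are the eigenvalues of multiplication by $\Phi_1/\Phi_0-1$, compressed to the above space. In particular $|\mu_j|\le1/2$. By (C.2) and (C.3), the Kullback–Leibler divergence is

$$\frac12\sum_j\big(\mu_j-\log(1+\mu_j)\big)\le\sum_j\mu_j^2\le\int(\Phi_1/\Phi_0-1)^2\sum_j|B_j|^2\le Cc_2T\le\frac T4.$$

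By (D.5), the two error probabilities of any test sum to at least $\delta^{1/4}/2>2\delta$. So for any estimate, one of the two systems has $|\hat\theta-\theta^*|\ge\varepsilon/8$ with probability greater than $\delta$. Since $\mathcal L(\hat\theta)\ge(\hat\theta-\theta^*)^2$ for $n=1$, we obtain $\rho^*\ge\varepsilon^2/64$. □

### C.2. Proof of Proposition 4

Let $s(t)$ be $q^{-1}(1-\eta q^{-1})^{-n_0}u(t)$, scaled to unit variance. Consider $y=gs+e$ with $g\in\{1,2\}$. The unscaled standard deviation is at least $n_0\eta\ge2$, so $b_{01}\le1$ in both cases.

Lemma B.1, with $\sqrt\eta$ and $\omega/2$ in place of $\eta$ and $\omega$, gives

$$E(s(t)-s(0))^2\le Ct^2/\kappa^2,\qquad\kappa=\sqrt{n_0}/(1-\eta).$$

The regressors $y(t-1)$ and $u(t-1)$ are uncorrelated. Hence

$$a_1^*=-\frac{g^2}{1+g^2}\,Es(1)s(0),$$

and the two values differ by at least $1/4$ when $n_0\ge C_*$.

Compare $y$ with $y^\circ(t)=gs(0)+e(t)$. Conditioning on the whole input bounds the divergence between the resulting data laws by

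$$\frac{g^2}2\sum_{t=0}^NE(s(t)-s(0))^2\le CN^3/\kappa^2.$$

By Pinsker's inequality, their total variation distance is at most $1/12$ when $N\le c\kappa^{2/3}$.

The variable $s(0)$ is independent of $u(0),\dots,u(N)$ and of $e$. The two laws of $(u,y^\circ)$ are therefore no further apart in total variation than $\mathcal N(0,1)$ and $\mathcal N(0,4)$, whose distance is less than $1/3$. Thus the two actual data laws are at distance at most $1/2$. Every test between them errs with probability at least $1/4$ under one of them, which proves the claim. □

## Appendix D. Exponential inequalities

Let $Z=\xi^\top S\xi$, where $\xi$ is a standard Gaussian vector and $S$ is symmetric. Lemma 1 of Laurent and Massart (2000), applied to the positive and negative parts of $S$, gives for $t\ge1$

$$\Pr\{|Z-EZ|>C(\sqrt t\|S\|_F+t\|S\|)\}\le e^{-t}. \tag{D.1}$$

Integrating this tail bound gives

$$(E|Z-EZ|^t)^{1/t}\le C(\sqrt t\|S\|_F+t\|S\|). \tag{D.2}$$

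If $S\ne0$ is positive semidefinite and $\varepsilon>0$, Markov's inequality gives

$$\Pr\{Z\le\varepsilon EZ\}\le e^{1/2}Ee^{-Z/(2\varepsilon EZ)}\le e^{1/2}(1+1/\varepsilon)^{-1/2}\le\sqrt{e\varepsilon}. \tag{D.3}$$

For a scalar standard Gaussian $\xi$ and $t\ge0$, Jensen's inequality gives

$$\Pr\{|\xi|\ge t\}=e^{-t^2/2}Ee^{-t|\xi|}\ge e^{-t-t^2/2}. \tag{D.4}$$

Finally, for probability measures $P_0,P_1$ and any event $F$, the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that

$$P_0(F)+P_1(F^c)\ge\tfrac12e^{-\mathrm{KL}(P_1\|P_0)}. \tag{D.5}$$
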